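# Signal Recovery in Gaussian Dictionaries with Arbitrary Covariance Using Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Least Squares (OLS) has been observed to recover sparse signals in highly correlated dictionaries where Orthogonal Matching Pursuit (OMP) fails. The proposed explanation is that the selected columns decorrelate the remaining ones. We prove that this effect occurs for independent Gaussian columns with any common covariance. If the covariance has condition number $\kappa$, unmodified OLS recovers any fixed $K$-sparse vector in $\mathbb R^N$, with high probability, from $K\exp(C(\ln\ln N\kappa)^2)$ measurements and within as many iterations. A corresponding bound holds under noise. Guarantees based on restricted isometry need a number of measurements linear in $\kappa$ for the worst covariance. We also show that OMP can need order $N^{2/3}$ measurements when $\kappa$ is polynomial in $N$, and that no bound for OLS can be independent of $\kappa$.

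## I. Introduction

Compressed sensing acquires a $K$-sparse vector $x\in\mathbb R^N$ through $M\le N$ linear measurements
$$y=\Phi x+\eta, \tag{1}$$
where $\eta$ is noise. OMP [2] and OLS [3], the latter known in statistics as forward regression, are the two classical greedy reconstruction methods. Their standard guarantees assume that the relevant sets of columns of $\Phi$ are well conditioned [4]–[7]. For worst-case dictionaries, there is evidence that no efficient algorithm can substantially improve the linear dependence of the output sparsity on the restricted condition number [8].

Experiments suggest that OLS needs much less. Soussen, Gribonval, Idier and Herzet [9] found it superior to OMP on hybrid dictionaries, whose columns are Gaussian vectors plus large multiples of a common vector. Mukhopadhyay, Vashishtha and Chakraborty [1] extended this model to a bias of low rank and attributed the success of OLS to *decorrelation*: after the selected columns are projected out, the remaining columns are less correlated. Their argument assumes that all earlier selections were correct, and they left a rigorous treatment of a general iteration open. Two questions follow.

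- Does OLS decorrelate the dictionary along its actual path, wrong selections included, when the correlation has no special structure?
- Is decorrelation enough for recovery?

We study independent columns with law $\mathcal N(0,\Sigma)$, where $\Sigma$ is arbitrary. After rescaling, such a matrix has the restricted isometry property when the stable rank $\operatorname{tr}\Sigma/\|\Sigma\|$ is at least $CK\ln(eN/K)$ [10]. For the worst covariance of condition number $\kappa$, this requires $M$ of order $\kappa K\ln(eN/K)$.

One can instead change the algorithm, by whitening the data [11], [12], removing estimated factors [13], or constructing a preconditioner [14]. Without noise, whitening reduces our model to the uncorrelated one. The question here is how much of this work OLS does by itself.

### A. Main Objectives

- We prove decorrelation for every $\Sigma$. At almost all of the first $m$ iterations, the projected covariance has stable rank at least $m/\mathrm{polylog}(N\kappa)$ (Theorem IV.1).
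- We prove that $K\exp(C(\ln\ln N\kappa)^2)$ measurements and iterations suffice for recovery (Theorem V.1). This is the main result.
- We show that OMP has no such guarantee, and that some dependence on $\kappa$ is necessary for OLS (Section VI).

The main difficulty is adaptivity. A union bound over the possible selected sets costs $m\ln N$ in the exponent, which can exceed the available stable rank. We avoid it by tracking the Gaussian measure of the vectors that would have beaten a selected column.

Several ingredients have known origins. The conditioning in Lemma IV.2 is in the spirit of Efron's identity and of stopping sets [15], [16]. Lemma IV.4 is related to anti-concentration of Gaussian maxima [17]. Theorem IV.1 uses the spectral splitting familiar from randomized range finding [18]. The last step of Theorem V.1 combines Natarajan's progress estimate [4] with a grouping of coefficients by size, as in [5].

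## II. Description of OLS for CS

### A. Notation

- $\|\cdot\|$ is the Euclidean or operator norm, and $\gamma$ is the standard Gaussian measure on $\mathbb R^M$.
- $\phi_j$ is the $j$th column of $\Phi$.
- $T$ is the support of $x$, with $|T|=K\ge1$. A column is *true* if its index is in $T$, and *false* otherwise.
- $S_s$ is the set of the first $s$ selected indices, and $x^s$ is the restriction of $x$ to $T\setminus S_s$.
- $P_s^\perp$ projects onto the orthogonal complement of the columns in $S_s$, and $r_s=P_s^\perp y$.
- $C$ and $c$ are positive absolute constants that may change from line to line.

### B. OLS algorithm

OLS starts from $S_0=\emptyset$. Iteration $s=0,1,\dots$ adds the index that minimizes the next residual norm. Adding $j$ lowers $\|r_s\|^2$ by the square of the score
$$|r_s\cdot\phi_j|/\|P_s^\perp\phi_j\|,$$
so OLS maximizes this score. We set $0/0=0$ and break ties by index. OLS stops when the residual vanishes and returns the least squares coefficients on the selected set. Each iteration costs $O(MN)$ operations [1]. OMP with normalized columns uses the score $|r_s\cdot\phi_j|/\|\phi_j\|$ instead.

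For $A\succ0$ and a subspace $V$, the shorted matrix $A_V$ [19] is the symmetric matrix defined by
$$g^\top A_Vg=\min_{v\in V}(g-v)^\top A(g-v).$$

**Lemma II.1.** The vector $p=A_Vg$ satisfies
$$p\perp V,\qquad A^{-1}p-g\in V,\qquad p^\top A^{-1}p=g^\top A_Vg.$$
Thus $A_V$ vanishes on $V$, and on $V^\perp$ it is the inverse of the compression of $A^{-1}$. If the columns of $H$ are independent modulo $V$, then
$$A_{V+\operatorname{span}H}=A_V-A_VH(H^\top A_VH)^{-1}H^\top A_V. \tag{2}$$

*Proof.* At the minimizer $v$ we have $p=A(g-v)$, and the normal equations say that $p\perp V$. This gives the three identities. Formula (2) follows by minimizing $(g-Hz)^\top A_V(g-Hz)$ over $z$. ∎

## III. Random Measurement Ensembles

**Definition 1.** Let $\Sigma\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_M$. A *correlated Gaussian dictionary* has columns $\phi_j=\Sigma^{1/2}g_j$, where $g_1,\dots,g_N$ are independent with law $\gamma$. From now on we put
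$$\tau=\sum_{j>M/2}\lambda_j,\qquad \kappa=\frac{\operatorname{tr}\Sigma}{\tau}.$$

Since $1\le\kappa\le2\lambda_1/\lambda_M$, upper bounds in terms of this $\kappa$ imply the same bounds in terms of the usual condition number. The vectors $x$ and $\eta$ are fixed, and OLS does not know $\Sigma$.

The analysis uses the vectors $g_j$, which we also call columns. Let $G_S$ be the matrix of those indexed by $S$, let $V_s=\operatorname{span}G_{S_s}$, and let $h_s$ be the one selected at iteration $s$. Define
$$Q_s=\Sigma^{1/2}P_s^\perp\Sigma^{1/2}=\Sigma_{V_s},\qquad \|h\|_s^2=h^\top Q_sh,\qquad u_s=\Sigma^{1/2}r_s.$$
The OLS score is then $\sigma_s(h)=|u_s\cdot h|/\|h\|_s$. We have $u_s\perp V_s$, $Q_{s+1}\preceq Q_s$, and $\operatorname{tr}Q_s\ge\sum_{j>s}\lambda_j$.

For $\theta>0$ put
$$W_s^\theta=Q_s(Q_s+\theta I)^{-1},\qquad n_s(\theta)=\operatorname{tr}W_s^\theta.$$
The number $n_s(\theta)$ is a soft count of the eigenvalues of $Q_s$ above $\theta$. It is nonincreasing in $s$ and in $\theta$. Since $(W_0^\theta)^{-1}=I+\theta\Sigma^{-1}$, Lemma II.1 gives $W_s^\theta=(W_0^\theta)_{V_s}$.

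**Parameters.** Let $C_0$ be a sufficiently large absolute constant and let $D\ge300$ be an even integer. Set
$$\ell=\lceil C_0\ln(N\kappa)\rceil,\qquad m=K\ell^D,\qquad \Lambda=\ell^{34}.$$
Throughout Section IV we assume $2\ell m\le M\le N$. The constants $C,c$ do not depend on $D$. Statements about iterations concern those with $s<m$ that OLS actually performs. "W.h.p." means outside an event of probability $O(N^{-2})$.

Let $\Theta$ be the set of powers of two in $[\tau N^{-12},\,2\ell\operatorname{tr}\Sigma]$. Then
$$|\Theta|\le\ell,\qquad 1+\ln(1+\lambda_1/\theta)\le\ell/10\quad(\theta\in\Theta). \tag{3}$$

## IV. Properties of Orthogonally Projected Correlated Dictionaries

### A. Distribution of the Unselected Columns

**Lemma IV.1.** Let $A\succeq0$ and let $H$ be an $M\times k$ standard Gaussian matrix. With probability at least $1-2\cdot9^ke^{-k\ell/12}$,
$$\|H^\top AH-(\operatorname{tr}A)I\|\le\tfrac12\operatorname{tr}A+k\ell\|A\|. \tag{4}$$

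*Proof.* By [20], a vector $h\sim\gamma$ satisfies
$$|h^\top Ah-\operatorname{tr}A|\le2\sqrt{z\operatorname{tr}A^2}+2z\|A\|\le\tfrac14\operatorname{tr}A+6z\|A\|$$
with probability at least $1-2e^{-z}$. Take $z=k\ell/12$ and $h=Hv$, for $v$ in a $1/4$-net of the unit sphere with at most $9^k$ points. Passing from the net to the operator norm costs a factor of two. ∎

Let $\mathcal F_s$ be generated by the true columns and by the indices and values of the first $s$ selected columns. Define the *cap* $B_s$ and the explored region $U_s$ by
$$B_s=\{h:\sigma_s(h)\ge\sigma_s(h_s)\},\qquad U_s=\bigcup_{s'<s}B_{s'}.$$
Let $U$ be the union of all the caps with $s<m$.

**Lemma IV.2.**

(a) Given $\mathcal F_s$, the unselected false columns are independent with law $\gamma(\cdot\mid U_s^c)$.

(b) There is an event $\mathcal G$, holding w.h.p., on which $\gamma(U)\le m\ell/N\le1/2$.

(c) Let $A\succeq0$ be $\mathcal F_s$-measurable. On $\mathcal G$, except with probability $e^{-\ell/20}$, inequality (4) holds for every matrix $H$ of distinct false columns outside $S_s$.

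(d) Let $E_s\subseteq\mathbb R^M$ be $\mathcal F_s$-measurable sets and let $z>0$. On $\mathcal G$, except with probability $e^{-z}$,
$$\#\{s:h_s\text{ is false and }h_s\in E_s\}\le16N\gamma\Big(\bigcup_s(E_s\cap B_s)\Big)+16\ell z. \tag{5}$$

*Proof.* The level sets of $\sigma_s$ are null, because $r_s\ne0$ and $M-s\ge2$.

(a) Fix the true columns and a possible sequence of $s$ selections. Up to null sets, this sequence occurs exactly when every other false column lies outside $U_s$. This is a product condition.

(b) While $\gamma(U_s)\le1/2$, let $\bar B_s$ be an $\mathcal F_s$-measurable upper level set of $\sigma_s$ with $\gamma(\bar B_s\setminus U_s)=\ell/N$. There are $N'\ge N/2$ unselected false columns. Except with conditional probability $e^{-\ell/2}$, one of them lies in $\bar B_s$, and then $B_s\subseteq\bar B_s$. Let $\mathcal G$ be the event that this happens at every iteration.

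(c) When $\gamma(U_s)\le1/2$, any $k$ of these columns have conditional density at most $2^k$ relative to $\gamma^{\otimes k}$. The failure probability is therefore at most $\sum_{k\ge1}2(18N)^ke^{-k\ell/12}\le e^{-\ell/20}$.

(d) Put $E_s'=(E_s\cap\bar B_s)\setminus U_s$, or $E_s'=\emptyset$ if $\gamma(U_s)>1/2$. Let $X_s$ indicate that $h_s$ is false and lies in $E_s'$. Let $Y_s=N\gamma(E_s'\cap B_s)\in[0,\ell]$.

Let $\chi(h)$ indicate that $h$ outscores all true columns, and let $F(h)=\gamma(\sigma_s<\sigma_s(h)\mid U_s^c)$. By (a),
$$\mathbb E[X_s\mid\mathcal F_s]=\frac{N'}{\gamma(U_s^c)}\int_{E_s'}\chi F^{N'-1}d\gamma,\qquad \mathbb E[Y_s\mid\mathcal F_s]=N\int_{E_s'}\chi F^{N'}d\gamma.$$
On $E_s'$ we have $F\ge1-2\ell/N\ge1/2$, so the first expectation is at most four times the second. Since $e^{a-a'}\le1+2a-a'/2$ for $a,a'\in[0,1]$, the partial products of
$$\exp\big((X_s-16Y_s)/(16\ell)\big)$$
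form a supermartingale. Markov's inequality gives $\sum X_s\le16\sum Y_s+16\ell z$, except with probability $e^{-z}$. The sets $B_s\setminus U_s$ are disjoint, which yields (5). ∎

We apply (c) to at most $N^2$ matrices in total, so w.h.p. all of these applications succeed together.

### B. Regular Columns

For $\theta\in\Theta$ let $L_s(\theta)=\ln\det(I+Q_s/\theta)$. This is nonnegative and nonincreasing in $s$. The inequality $\ln(1+z)\le\frac z{1+z}(1+\ln(1+z))$ and (3) show that
$$n_s(\theta)\le3\ell\quad\Longrightarrow\quad L_s(\theta)\le\ell^2/2.$$

An *epoch of scale* $\theta$ is a maximal interval of iterations on which $n_s(\theta)\le3\ell$ and $\lfloor L_s(\theta)/\ln2\rfloor$ is constant. There are at most $\ell^3$ epochs over all scales. Whether $s$ belongs to an epoch, and when that epoch began, are determined by $\mathcal F_s$.

If an epoch begins at $t$ and contains $s$, then
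$$Q_s+\theta I\preceq Q_t+\theta I\preceq2(Q_s+\theta I). \tag{6}$$
The second inequality follows from the first, since the two determinants differ by a factor of at most two. Within the epoch write
$$R_s=I-W_s^\theta,\qquad J=I-(I-\ell^{-4}R_t)^{1/2}.$$

**Definition 2.** A vector $h$ is *regular* at iteration $s$ of this epoch if

1. $\theta\le\|h\|_s^2<2\theta$;
2. $h^\top W_t^\theta h\le6\ell$;
3. $|v\cdot h|\le\sqrt{2\ell}\,\|v\|$ for $v=R_su_s$ and for $v=Ju_s$;
4. $h^\top Q_sW_s^\theta h\le\theta/\ell^2$.

**Lemma IV.3.** W.h.p., at all but $K+\ell^5$ iterations, the selected column is false and is regular in some epoch.

*Proof.* Suppose $h_s$ is false. By (4), $\|h_s\|_s^2\le2\ell\operatorname{tr}\Sigma$. By Lemma IV.2(a) and (b), w.h.p. every unselected false column, at every iteration, has inner product at least $N^{-5}$ in absolute value with a leading unit eigenvector of $Q_s$. Since $\|Q_s\|\ge\tau/N$, this gives $\|h_s\|_s^2\ge\tau N^{-11}$. So condition 1 holds for some $\theta\in\Theta$.

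For this $\theta$, inequality (4) gives
$$\tfrac12n_s(\theta)-\ell\le h_s^\top W_s^\theta h_s\le\|h_s\|_s^2/\theta<2.$$
Hence $s$ lies in an epoch of scale $\theta$. Conditions 2 and 3 follow from (4) with $A=W_t^\theta$ and $A=vv^\top$.

Finally, (2) and the matrix determinant lemma give
$$e^{L_{s+1}(\theta)-L_s(\theta)}=1-\frac{h_s^\top Q_sW_s^\theta h_s}{\|h_s\|_s^2}.$$
A failure of condition 4 lowers $L_s(\theta)$ by at least $1/(2\ell^2)$. This happens at most $\ell^4$ times per scale. ∎

The next lemma says that all the caps of an epoch can be enlarged together at a constant cost in measure.

**Lemma IV.4.** For each epoch there is a set $U^+$ with $\gamma(U^+)\le10\gamma(U)$ and the following property. If $h\in B_s$ is regular at iteration $s$ of the epoch, and
$$\|d\|\le\ell,\qquad \|d\|_s^2\le\theta\ell^{-6},\qquad |u_s\cdot(h+d)|\ge(1-\ell^{-3})|u_s\cdot h|,$$
then $h+d\in U^+$.

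*Proof.* See Appendix A. ∎

### C. Decorrelation

Call iteration $s$ of an epoch of scale $\theta$ *flat* if $\|Q_s\|\le\Lambda\theta/m$. Call an iteration *good* if $h_s$ is false and is regular in an epoch in which $s$ is flat. All other iterations are *bad*.

**Theorem IV.1.** W.h.p., at most $m/\ell^2$ iterations are bad. At every good iteration, with its scale $\theta$, we have $\operatorname{tr}Q_s\ge\theta/2$, and therefore
$$\frac{\operatorname{tr}Q_s}{\|Q_s\|}\ge\frac m{2\ell^{34}}.$$

*Proof.* Fix an epoch beginning at $t$, and rescale so that $\theta=1$. Put
$$q=m/\ell^{10},\qquad b_1=m/\ell^6,\qquad a=\ell^{-3}(1+\|Q_t\|)^{-1/2}.$$
Let $F$ be the span of the eigenvectors of $Q_t$ with eigenvalue at least $1/q$, and let $A$ be the part of $Q_t$ on $F^\perp$. Since $n_t(1)\le3\ell$,
$$\dim F\le6\ell q,\qquad \operatorname{tr}A\le6\ell,\qquad \|A\|\le1/q.$$

*Step 1: few selected columns are nearly orthogonal to a direction in $F$.* Fix an $\mathcal F_t$-measurable unit vector $f\in F$. For $s$ in the epoch, let $E_s$ consist of the regular $h$ with $|f\cdot h|\le\ell^{-8}a$. Let $Z=\bigcup_s(E_s\cap B_s)$.

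Suppose a line parallel to $f$ meets $Z$ at $h\in E_s\cap B_s$. In one direction along the line, $|u_s\cdot h|$ does not decrease. By Lemma IV.4, $U^+$ contains the segment of length $a$ in that direction. This segment has one-dimensional Gaussian measure at least $a/5$, whereas the intersection of the line with $Z$ has measure at most $\ell^{-8}a$. By Fubini's theorem,
$$\gamma(Z)\le5\ell^{-8}\gamma(U^+)\le50m\ell^{-7}/N.$$

By (3), the unit sphere of $F$ has a net of mesh $\ell^{-8}a/(2N)$ with at most $e^{6\ell^2q}$ points. Apply (5) with $z=7\ell^2q$ to each net point of each epoch. W.h.p. all columns also have norm at most $N$. Consequently, for *every* unit $f\in F$, the number of regular false columns selected in the epoch with $|f\cdot h_s|\le\ell^{-8}a/2$ is at most
$$912m/\ell^7<b_1/2. \tag{7}$$

*Step 2: a surviving large eigenvalue contradicts (7).* Suppose that more than $b_1$ non-flat iterations of the epoch select regular false columns. Let $H$ contain the first $b_1$ of these columns, and let $s$ be the next such iteration. Put $\lambda=\|Q_s\|>\Lambda/m$, and let $v$ be a corresponding unit eigenvector. Then $H^\top v=0$.

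Let $v'$ be the projection of $v$ on $F^\perp$. From $\lambda vv^\top\preceq Q_s\preceq Q_t$ we get $\lambda v'v'^\top\preceq A$. Hence $\|v'\|^2\le1/(q\lambda)\le1/4$, and by (4),
$$\|H^\top v'\|^2\le\frac{9\ell+b_1\ell/q}{\lambda}\le\frac{2\ell^5}{\lambda}.$$
At least half of the columns $h$ of $H$ therefore satisfy $(v'\cdot h)^2\le4\ell^{11}/(\lambda m)$.

By (6), $1+\|Q_t\|\le2(1+\lambda)\le4\lambda m/\Lambda$. So these columns satisfy $|v'\cdot h|\le4\ell^{-17/2}a$. For the unit vector $f=(v-v')/\|v-v'\|\in F$, they satisfy
$$|f\cdot h|\le8\ell^{-17/2}a\le\ell^{-8}a/2,$$
contradicting (7).

Thus at most $K+\ell^5+\ell^3b_1\le m/\ell^2$ iterations are bad. At a good iteration, (4) gives $\theta\le\|h_s\|_s^2\le\frac32\operatorname{tr}Q_s+\ell\Lambda\theta/m$, so $\operatorname{tr}Q_s\ge\theta/2$. ∎

The true columns influence the whole path, so Lemma IV.2 does not apply to them. Flatness nevertheless controls their norms.

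**Lemma IV.5.** W.h.p., at every flat iteration of an epoch of scale $\theta$,
$$\operatorname{tr}Q_s\le6\ell\theta,\qquad \max_{i\in T}\|g_i\|_s^2\le5\Lambda\theta.$$

*Proof.* The first bound follows from $n_s(\theta)\le3\ell$ and $\|Q_s\|\le\theta$. Write $g_i=g_i'+g_i''$, where $g_i'$ is the projection on the first $m$ eigenvectors of $\Sigma$. By Lemma IV.1, w.h.p.
$$\|g_i'\|^2\le2m,\qquad g_i''^\top\Sigma g_i''\le2\ell\sum_{j>m}\lambda_j\le2\ell\operatorname{tr}Q_s.$$
Hence $\|g_i\|_s^2\le4m\|Q_s\|+4\ell\operatorname{tr}Q_s\le5\Lambda\theta$. ∎

**Lemma IV.6.** W.h.p., for all $\theta\in\Theta$, all integers $k\ge100K\ell$, and all $s$ such that $s+101k\le m$ iterations are performed,
$$n_s(\theta)\le k\quad\Longrightarrow\quad n_{s+101k}(8\theta)\le k/2.$$

*Proof.* At least $100k$ of these $101k$ iterations select false columns. At one of them, say $s'$, the soft count at scale $\theta$ drops by at most $1/100$. Write $W=W_{s'}^\theta$ and $h=h_{s'}$. By (2), the drop equals $h^\top W^2h/h^\top Wh$. Inequality (4) gives
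$$\tfrac12\operatorname{tr}W^2-\ell\le(\tfrac32k+\ell)/100,$$
so $\operatorname{tr}W^2\le k/16$. An eigenvalue $w$ of $W$ corresponds to the eigenvalue $w/(8-7w)\le w/4+4w^2$ of $W_{s'}^{8\theta}$. Thus $n_{s'}(8\theta)\le k/2$. ∎

### D. Smallest Singular Value

Decorrelation alone does not give recovery. The false columns were selected to approximate $y$, and they might nearly span a combination of the true columns. We now limit the rate at which this can happen. Set
$$k_0=m/\ell^{35},\qquad b=m/\ell^{38},\qquad \psi_*=m\ell^{-D/2}=K\ell^{D/2}.$$

Fix $\omega\in\Theta$. Let $\widetilde W_s$ be $W_0^\omega$ shorted by the span of the *false* columns in $S_s$. Then $W_s^\omega\preceq\widetilde W_s\preceq I$. Define
$$\psi_s=\lambda_{\min}(G_T^\top\widetilde W_sG_T),\qquad \mu=\omega\psi_*,\qquad \alpha_s=\max_{i\in T}|u_s\cdot g_i|.$$
Call iteration $s$ *active* if $\psi_s\ge\psi_*$ and $\sqrt\mu\,\|x^s\|>3\|\eta\|$.

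**Lemma IV.7.** At an active iteration,
$$\|r_s\|\ge\tfrac23\sqrt\mu\,\|x^s\|\ge2\|\eta\|,\qquad \|r_s\|^2\le2\alpha_s\|x^s\|_1. \tag{8}$$

*Proof.* Write $P_s^\perp\Phi x=\Sigma^{1/2}(G_T\zeta-v)$, where $v$ is a combination of selected false columns and $\zeta$ agrees with $x$ on $T\setminus S_s$. Since $\Sigma\succeq\omega W_0^\omega$, the squared norm of this vector is at least $\omega\psi_s\|\zeta\|^2\ge\mu\|x^s\|^2$. This proves the first claim. The second follows from $\|r_s\|^2=r_s\cdot y\le\alpha_s\|x^s\|_1+\|r_s\|\|\eta\|$. ∎

**Lemma IV.8.** W.h.p., the following hold for every $\omega\in\Theta$ and every $s_0\le m-2b$ with $n_{s_0}(\omega)\ge k_0$.

(a) $\psi_s\ge\psi_{s_0}/2$ for $s_0\le s\le s_0+2b$.

(b) If all iterations in the block $[s_0,s_0+b)$ are active, and $\beta$ of them are bad, then
$$\psi_{s_0+b}\ge\psi_{s_0}\exp\Big(-C\,\frac{b\ln\ell+\beta\ell}{n_{s_0}(\omega)}\Big).$$

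*Proof.* Assume $\psi_{s_0}>0$, and write $\widetilde W=\widetilde W_{s_0}$ and $n=n_{s_0}(\omega)\ge b\ell^3$. Consider the ellipsoid
$$\mathcal P=\{\widetilde WG_T\zeta:\ \zeta^\top G_T^\top\widetilde WG_T\zeta=1\}.$$
By Lemma II.1, every $p\in\mathcal P$ satisfies
$$\|p\|^2+\omega\,p^\top\Sigma^{-1}p=1. \tag{9}$$

Let $H$ contain the false columns selected in $[s_0,s)$, where $s\le s_0+2b$. By (4), $H^\top\widetilde WH\succeq(n/4)I$. Formula (2) then gives
$$\psi_s\ge\psi_{s_0}\Big(1-\frac4n\sup_{p\in\mathcal P}\|H^\top p\|^2\Big). \tag{10}$$
Apply (4) also to the projection on $\operatorname{span}\mathcal P$, which has rank at most $K$. For any $k$ of these columns,
$$\sum_h(p\cdot h)^2\le(2K+k\ell)\|p\|^2. \tag{11}$$
Inequalities (9)–(11) prove (a).

For (b), take $s=s_0+b$. It suffices to prove
$$\|H^\top p\|^2\le C(b\ln\ell+\beta\ell) \tag{12}$$
on $\mathcal P$, by (10), part (a), and the inequality $\max(1/2,1-z)\ge e^{-2z}$. Since $\mathcal P$ is a linear image of the unit sphere of $\mathbb R^K$, it is enough to treat the image of a $1/2$-net. This image is $\mathcal F_{s_0}$-measurable and has at most $5^K$ points.

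Fix such a point $p=\widetilde WG_T\zeta$. If $\|p\|\le1/\ell$, then (12) follows from (11). Otherwise put $\hat p=p/\|p\|$.

*Step 1: the scores in the block are insensitive to the direction $\hat p$.* Let $s$ be any iteration of the block. By Lemma II.1, the vector $p+\omega\Sigma^{-1}p-G_T\zeta$ lies in $V_{s_0}$, and so it is orthogonal to $u_s$. With (9), this gives
$$|p\cdot u_s|\le\alpha_s\|\zeta\|_1+\sqrt\omega\,\|r_s\|.$$
Here $\|\zeta\|_1\le\sqrt{K/\psi_*}$, and (8) gives $\|r_s\|\le3\alpha_s\sqrt{K/\mu}$. Therefore
$$|\hat p\cdot u_s|\le4\ell^{1-D/4}\alpha_s. \tag{13}$$

Suppose $h\in B_s$ is regular in an epoch of scale $\theta$ in which $s$ is flat. Its score is at least that of every true column, so Lemma IV.5 gives $|u_s\cdot h|\ge\alpha_s/\sqrt{5\Lambda}$. For $d$ parallel to $\hat p$ with $\|d\|\le\ell$, inequality (13) and flatness imply
$$|u_s\cdot d|\le\ell^{-3}|u_s\cdot h|,\qquad \|d\|_s^2\le\ell^2\Lambda\theta/m\le\theta\ell^{-6}.$$
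By Lemma IV.4, $h+d$ lies in the union $U^*$ of the sets $U^+$ over all epochs. Note that $\gamma(U^*)\le10m\ell^4/N$.

*Step 2: few selected columns have a large component along $\hat p$.* For $s$ in the block, let $E_s$ consist of the vectors $h$ with $(\hat p\cdot h)^2\ge100\ln\ell$ that are regular in an epoch in which $s$ is flat. Let $Z=\bigcup_s(E_s\cap B_s)$.

Suppose a line parallel to $\hat p$ meets $Z$ inside the slab $|\hat p\cdot h|\le\ell/2$. By Step 1, $U^*$ contains the whole intersection of the line with the slab, which has one-dimensional Gaussian measure at least $1/2$. The intersection of the line with $Z$ has measure at most $2\ell^{-50}$. Hence
$$\gamma(Z)\le4\ell^{-50}\gamma(U^*)+2e^{-\ell^2/8}\le(40m\ell^{-46}+1)/N.$$

Apply (5) with $z=2K+\ell$, and take a union bound over $\omega$, $s_0$ and the net. At most $b/\ell$ good iterations of the block have $(\hat p\cdot h_s)^2\ge100\ln\ell$. Using (11) for these and for the bad iterations,
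$$\|H^\top p\|^2\le100b\ln\ell+2K+\ell(b/\ell+\beta).$$
This proves (12). ∎

## V. Analysis of OLS in Correlated Dictionaries

**Theorem V.1.** There is an absolute constant $C$ with the following property. Let $\Phi$ be an $M\times N$ correlated Gaussian dictionary with $N\ge\max(M,16)$, and put
$$\Gamma=\exp\big(C(\ln\ln(N\kappa))^2\big).$$
Fix a $K$-sparse vector $x$ and a vector $\eta$, and suppose $M\ge K\Gamma$. With probability at least $1-1/N$, the set $S$ selected by OLS with a budget of $K\Gamma/2$ iterations satisfies
$$\|x_{T\setminus S}\|^2\le\Gamma\,\|\eta\|^2/\tau.$$
In particular, if $\eta=0$, OLS stops within this budget and returns $x$.

*Proof.* We will choose $D=O(\ln\ell)$. For large $C$ we then have $2\ell^{D+1}\le\Gamma$, so Section IV applies. Work on the intersection of its high probability events. We may also assume, by Lemma IV.1, that (4) holds for $H=G_T$ and every $A=W_0^\omega$ with $\omega\in\Theta$. The total failure probability is at most $1/N$.

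Almost surely, any $M$ columns are independent, and a fixed nonzero $\eta$ lies in no span of fewer than $M$ columns. So if OLS stops before performing $m$ iterations, then $\eta=0$ and all of $T$ has been selected. Assume from now on that it performs $m$ iterations.

*Step 1: choice of a time and a scale.* By Theorem IV.1,
$$\sum_{t<m/2}\ \sum_{s<t,\ s\text{ bad}}\frac1{t-s}\le\frac{m(1+\ln m)}{\ell^2}\le\frac m{4\ell}.$$
Hence there is a good iteration $t<m/2$ with
$$\sum_{s<t,\ s\text{ bad}}\frac1{t-s}\le\frac1\ell. \tag{14}$$
Let $\theta$ be its scale, and let $\vartheta$ be the power of two in $[\Lambda\theta/m,\,2\Lambda\theta/m)$. Then
$$n_t(\vartheta)\ge\frac{\operatorname{tr}Q_t}{2\vartheta}>\frac m{8\Lambda}>k_0.$$

Put $I_0=\lceil35\log_2\ell\rceil$, $\omega=8^{-I_0}\vartheta$ and $\rho=\ell^{106+D/2}$. Since $8^{I_0}\le8\ell^{105}$, Lemma IV.5 gives
$$\max\Big(\tau,\ \max_{i\in T}\|g_i\|_t^2\Big)\le5\Lambda\theta\le\ell^{106}m\omega=\rho\mu. \tag{15}$$
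In particular $\omega\ge\tau/N^2$, so all powers of two between $\omega$ and $\vartheta$ belong to $\Theta$.

Repeated use of the contrapositive of Lemma IV.6 shows that, for $0\le i\le I_0$,
$$n_s(8^{-i}\vartheta)>2^ik_0\qquad\text{whenever } 0\le s\le t-202k_0(2^i-1).$$
For a given $s\le t$, take the largest integer $i$ satisfying the condition on the right. It is at most $I_0$, because $2^{I_0}\ge m/k_0$. We obtain
$$n_s(\omega)\ge\max\Big(k_0,\ \frac{k_0+t-s}{404}\Big)\qquad(s\le t). \tag{16}$$

If $\sqrt\mu\,\|x^m\|\le3\|\eta\|$, then (15) gives $\|x^m\|^2\le9\rho\|\eta\|^2/\tau$, and the theorem follows. Suppose, for a contradiction, that $\sqrt\mu\,\|x^s\|>3\|\eta\|$ for all $s\le m$.

*Step 2: all iterations up to $t+b$ are active.* By (4) and (16), $\psi_0\ge k_0/2-K\ell\ge k_0/4$. We claim that for each multiple $s_0$ of $b$ with $s_0\le t$,
$$\psi_{s_0}\ge\frac{k_0}4\exp\Big(-C\sum_{s<s_0}\frac{\ln\ell+\ell\,\mathbf 1\{s\text{ bad}\}}{k_0+t-s}\Big). \tag{17}$$
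By (14), the sum is at most $\ln\ell\cdot\ln(1+\ell^{35})+1$. The right side of (17) is therefore at least $m\ell^{-C_1\ln\ell}$, where $C_1$ does not depend on $D$.

Choose $D$ to be the least even integer that is at least $\max(300,\,2C_1\ln\ell+2)$. Then (17) implies $\psi_{s_0}\ge2\psi_*$. By Lemma IV.8(a), all iterations from $s_0$ to $s_0+2b$ are active. Lemma IV.8(b) and (16) then give (17) at $s_0+b$, provided $s_0+b\le t$. This proves the claim by induction, and shows that all iterations up to $t+b$ are active.

*Step 3: OLS cannot remain active for so long.* For $t\le s<t+b$, compare the selected column with the best true column. By (8) and (15),
$$\|r_s\|^2-\|r_{s+1}\|^2\ge\frac{\alpha_s^2}{\rho\mu}\ge\frac{\|x^s\|^2}{9\rho\|x^s\|_1^2}\,\|r_s\|^2. \tag{18}$$

Group these iterations by the integer $j$ with $2^j\le\|x^s\|_\infty<2^{j+1}$. Each group is an interval. Let $K_j$ count the indices $i$ with $2^j/K\le|x_i|<2^{j+1}$. In a nonempty group $K_j\ge1$, and
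$$\|x^s\|_1\le\sqrt{K_j}\,\|x^s\|+2^j\le2\sqrt{K_j}\,\|x^s\|.$$
By (18), each iteration of the group multiplies $\|r_s\|^2$ by at most $1-1/(36\rho K_j)$.

On the other hand, (8) and the bound $\|r_s\|\le\sqrt{\rho\mu}\,\|x^s\|_1+\|\eta\|$ show that throughout the group
$$\tfrac23\sqrt\mu\,2^j\le\|r_s\|\le4K\sqrt{\rho\mu}\,2^j.$$
So the group has at most $1+36\rho K_j\ln(36K^2\rho)$ iterations. Since $\sum_jK_j\le K(2+\log_2K)$ and $K,\rho\le N$, all the groups together contain at most
$$\rho K\ell^2=K\ell^{108+D/2}<K\ell^{D-38}=b$$
iterations. This is a contradiction.

Finally, if $\eta=0$ and $T\subseteq S$, the residual vanishes, and least squares on the independent selected columns returns $x$. ∎

**Remark 1.** The exponent in $\Gamma$ is a product of two factors of order $\ln\ell$. One is the threshold $100\ln\ell$ in Lemma IV.8, and the other is the harmonic sum in (17). Using only the union bound (11) would replace the first factor by $\ell$ and give no useful conclusion. Estimate (13), which depends on the greedy selection rule, is what avoids this loss.

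## VI. Hybrid Dictionaries and the Limits of Decorrelation

Take $\Sigma=M^{-1}I+\xi^2\Pi$, where $\Pi$ is an orthogonal projection of rank $r$. This is the generalized hybrid dictionary of [1], with centered Gaussian bias coefficients in place of uniform ones. Here $\kappa\le2(1+r\xi^2)$. For any bias of polynomial size, Theorem V.1 gives recovery from $K\exp(O((\ln\ln N)^2))$ measurements. OMP behaves very differently, already for rank one.

**Theorem VI.1.** Let $2\le K\le M\le N$, $\Sigma=\operatorname{diag}(N^8,1,\dots,1)$ and $\eta=0$. For every fixed $x$ with $K$ nonzero entries, the probability that OMP with normalized columns ever selects all of $T$ is at most
$$CM^{3/2}/N+Ce^{-cM}.$$

*Proof.* See Appendix B. ∎

OLS also fails if the spectrum decays fast enough.

**Theorem VI.2.** Let $2\le K\le M\le N/2$ and $\eta=0$, and let $x$ equal one on $T$. There is a covariance with $\ln\kappa\le CM^2\ln N$ for which the probability that OLS ever selects all of $T$ is at most $CKM^{5/2}/N$.

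*Proof.* See Appendix C. ∎

Thus a guarantee for OLS that covers all covariances with parameter at most $\kappa$ requires
$$M\ge c\min\big\{(N/K)^{2/5},\ \sqrt{\ln\kappa/\ln N}\big\}.$$

## VII. Conclusion

The decorrelation proposed in [1] occurs along the actual path of OLS in every correlated Gaussian dictionary. It needs neither a low-rank structure nor correct early selections. It leads to exact recovery from $K\exp(O((\ln\ln N\kappa)^2))$ measurements without preconditioning, while OMP can need polynomially many.

The result has limitations. The factor $\Gamma$ is larger than any fixed power of $\ln(N\kappa)$, and we have not proved that a fixed power suffices. The constants are large, so the bound is asymptotic in nature. The guarantee concerns a fixed signal and centered Gaussian columns. A polylogarithmic bound, uniform recovery and other column distributions remain open.

## Appendix A: Proof of Lemma IV.4

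Rescale so that $\theta=1$, and let $t$ be the first iteration of the epoch. Then $R_s=(I+Q_s)^{-1}$, and (6) gives $R_t\preceq R_s\preceq2R_t$. For a vector $w$ and an auxiliary independent $\xi\sim\gamma$, put
$$w'=w-Jw+\ell^{-2}R_t^{1/2}\xi.$$
Since $(I-J)^2+\ell^{-4}R_t=I$, this transition preserves $\gamma$. By Markov's inequality, the set
$$U^+=\{w:\ \mathbb P_\xi(w'\in U)\ge1/10\}$$
has measure at most $10\gamma(U)$. For $w=h+d$, it now suffices to show that $\sigma_s(w')\ge\sigma_s(h)$ with probability at least $1/10$.

*Numerator.* Take $u=\pm u_s$, with the sign chosen so that $u\cdot w\ge0$. Put $\nu^2=u^\top R_tu$. The identity $I=R_s+R_sQ_s$ and conditions 3 and 4 of Definition 2 give
$$|u\cdot h|\le\sqrt{2\ell}\,\|R_su\|+(u^\top R_su)^{1/2}(h^\top Q_sR_sQ_sh)^{1/2}\le3\sqrt\ell\,\nu.$$
The matrix $J$ is a function of $Q_t$, and $0\preceq J\preceq\ell^{-4}R_t$. Hence $\|Ju\|\le\ell^{-4}\nu$, and
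$$|u\cdot Jw|\le(\sqrt{2\ell}+\ell)\|Ju\|\le2\ell^{-3}\nu.$$
With probability at least $0.15$ we have $u^\top R_t^{1/2}\xi\ge\nu$. In that case
$$u\cdot w'\ge u\cdot w+(\ell^{-2}-2\ell^{-3})\nu\ge\big(1-\ell^{-3}+\tfrac14\ell^{-5/2}\big)|u\cdot h|. \tag{19}$$

*Denominator.* We have $JQ_sJ\preceq JQ_tJ\preceq\ell^{-8}W_t^1\preceq\ell^{-8}I$. By condition 2 and the assumptions on $d$, each of $\|Jh\|_s$, $\|Jd\|_s$ and $\|d\|_s$ is at most $\ell^{-3}$. Moreover,
$$\mathbb E\Big|\|h+\ell^{-2}R_t^{1/2}\xi\|_s^2-\|h\|_s^2\Big|\le2\ell^{-2}(h^\top Q_sR_tQ_sh)^{1/2}+\ell^{-4}\operatorname{tr}(Q_sR_t)\le5\ell^{-3},$$
by condition 4 and $n_t(1)\le3\ell$. Since $\|h\|_s\ge1$, Markov's inequality shows that with probability at least $0.95$,
$$\|w'\|_s\le(1+53\ell^{-3})\|h\|_s. \tag{20}$$

Both (19) and (20) hold with probability at least $1/10$. For large $\ell$ they give $\sigma_s(w')\ge\sigma_s(h)$, so $w'\in B_s\subseteq U$. ∎

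## Appendix B: Proof of Theorem VI.1

We may assume that $M^{3/2}/N$ is below a small constant. Write $g_j=(a_j,z_j)\in\mathbb R\times\mathbb R^{M-1}$ and $w_j=z_j/(N^4a_j)$. The normalized column is $\pm(1,w_j)/\sqrt{1+\|w_j\|^2}$. Except with probability $C/N$, all $j$ satisfy $|a_j|\ge N^{-2}$ and $\|z_j\|\le2\sqrt N$, so that $\|w_j\|\le2N^{-3/2}$.

After the first iteration, the residual is orthogonal to a column. A nonzero residual is therefore proportional to $(\varrho,v)$, with $\|v\|=1$ and $0\le\varrho\le2N^{-3/2}$. The score of column $i$ is at most $\varrho+\|w_i\|$. If $v\cdot w_j\ge0$, the score of column $j$ is at least
$$(\varrho+v\cdot w_j)(1-\|w_j\|^2)\ge\varrho+\tfrac12v\cdot w_j-N^{-4}.$$

Take the $C_2M$ false columns with the smallest $|a_j|$, for a large constant integer $C_2$. Except with probability $Ce^{-cM}$, both of the following hold.

- All of them have $|a_j|\le CM/N$, by a binomial tail bound.
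- Every half-space $\{z:v\cdot z\ge1\}$ with $\|v\|=1$ contains one of their vectors $\operatorname{sign}(a_j)z_j$.

The second statement is the $\varepsilon$-net theorem [21]. These vectors are independent standard Gaussians, each such half-space has measure above $0.15$, and half-spaces in $\mathbb R^{M-1}$ have VC dimension $M$.

Consequently, a true column $i$ can be selected after the first iteration only if $\|z_i\|/|a_i|\ge cN/M$. This has probability at most $C(M/N)\,\mathbb E\|z_i\|\le CM^{3/2}/N$. Of two fixed true columns, at least one must be selected after the first iteration. ∎

## Appendix C: Proof of Theorem VI.2

Let $\Sigma=\operatorname{diag}(R^{-1},\dots,R^{-M})$ with $R=N^{C_3M}$, and let $g=K^{-1/2}\sum_{i\in T}g_i$. For $k$ vectors, let $\Delta$ denote the determinant formed from their first $k$ coordinates. For a set $S$ of $s\le M-2$ false indices, define
$$Z_S(h)=|\Delta(G_S,h,g)/\Delta(G_S,h)|.$$

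*Reduction to a planar rule.* Outside an event of probability $C/N$, all entries of the $g_j$ and of $g$ are at most $N$ in absolute value. The squared residual after adding $j$ to $S$ is a ratio of Gram determinants. By the Cauchy–Binet formula it equals
$$KR^{-s-2}\,\frac{\Delta(G_S,g_j,g)^2+\epsilon_1}{\Delta(G_S,g_j)^2+\epsilon_2},\qquad 0\le\epsilon_1,\epsilon_2\le N^{O(M)}/R.$$

The absolute value of a $k\times k$ Gaussian determinant is a product of independent chi variables, so $\mathbb E|\det|^{-1/2}\le C^k$. By a union bound, except with probability $C/N$, all the quantities $|\Delta(G_S,g_j)|$ and $|\Delta(G_S,g)|$ are at least $N^{-O(M)}$.

For false $j$, the ratio defining $Z_S(g_j)$ is affine in coordinate $s+2$ of $g_j$, with slope $\pm\Delta(G_S,g)/\Delta(G_S,g_j)$. Another union bound therefore gives $|Z_S(g_j)-Z_S(g_{j'})|\ge N^{-O(M)}$ for every other unselected $j'$. For large $C_3$, it follows that OLS at $S$ selects the minimizer of $Z_S$ whenever that minimizer is false.

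*Comparison with a run on the false columns.* Run the rule that minimizes $Z_S$ on the false columns alone. Let $B_s'$ be the set of vectors that would beat its selection at iteration $s$. An additional Gaussian column lies in $B_0'\cup\dots\cup B_s'$ exactly when it would be among the first $s+1$ selections. By exchangeability,
$$\mathbb E[\gamma(B_s')\mid g]\le\frac{s+1}{N-K+1}\le\frac{2M}N.$$

Membership in $B_s'$ depends only on the direction of the projection of a vector onto a certain plane. Given $g$ and the false columns, each true column has law $\mathcal N(g/\sqrt K,(1-1/K)I)$. In polar coordinates on that plane, its angular density is at most $C(1+\|g\|)$ times the uniform density. So it lies in $B_s'$ with probability at most $CM^{3/2}/N$.

Sum over $i\in T$ and $s\le M-2$. Except with probability $CKM^{5/2}/N$, the first $M-1$ selections of OLS are false. At most one further selection is made, and $K\ge2$. ∎
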